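# NEAR-GLOBAL MINIMIZATION OF NONCONVEX SCALAR VARIATIONAL PROBLEMS BY TWO-LEVEL SUBSPACE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-level subspace methods are studied for scalar functionals $\int_\Omega W(x,\nabla u)+G(x,u)\,dx$, discretized by linear finite elements on quasi-uniform meshes of a convex polygon or polyhedron. The integrand $W$ need not be convex. We assume that $D_\xi W$ is Lipschitz in $\xi$ and strongly monotone at large distances, and that $G$ is convex in $u$ with a Lipschitz derivative. The coarse space is first augmented by corrections obtained from global minimization on coarse patches. After $k$ iterations, the energy then exceeds the discrete *global* minimum by $O(1/k+(h/H)^\alpha)$, where $h$ and $H$ are the mesh sizes and $\alpha>0$. When $D_\xi W$ is a bounded perturbation of a positive multiple of the identity, $\alpha=1/2$, and this exponent is sharp. If $W$ is moreover Lipschitz in $x$, the patch problems can be replaced by one explicit random direction of linear cost. The expected energy then exceeds the infimum of the continuous problem by $O(1/k+h^{1/3})$.

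*Mathematics subject classification:* 65N55, 65K10, 49J45, 90C26.

*Key words:* Nonconvex variational problems, Subspace technique, Two-level method, Global optimization, Microstructure.

## 1. Introduction

Consider the variational problem

$$\inf_{u\in H_0^1(\Omega)}\ \mathcal F(u),\qquad \mathcal F(u)=\int_\Omega W(x,\nabla u)+G(x,u)\,dx, \tag{1.1}$$

where $u$ is scalar and $W(x,\cdot)$ is not convex. Such problems model phase mixtures and optimal designs. Their infimum need not be attained, and minimizing sequences may oscillate on ever finer scales. Their discretizations can have poor local minimizers. For example, let $G=0$ and let $W$ have a nondegenerate shallow well at $0$ between two deeper wells at $\pm e_1$. Then $u=0$ is a strict local minimizer on every mesh, and its energy gap stays bounded away from zero under refinement.

Subspace correction methods are well understood for convex functionals. Tai and Xu [2] proved mesh-independent convergence rates, and later work covers inexact, additive and randomized variants [3–5]. For general nonconvex functionals, multilevel line search and trust region methods [6–8] are known to approach stationary points. Chen, Wen and Yuan [1] proposed minimizing over a coarse grid space enlarged by the current iterate and the gradient. They obtained an $O(\epsilon^{-2})$ bound for stationarity and reported good performance on a nonconvex problem of the form (1.1). These nonconvex results do not compare the computed energy with the minimum.

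The numerical analysis of microstructure mostly takes other routes. One estimates the energy of discrete global minimizers, without an algorithm for finding them [9, 10]. Another solves a convexified or Young measure formulation [11, 12]. A multiscale algorithm for resolving the oscillations is given in [13]. In combinatorial optimization, local search with large neighborhoods is known to be nearly optimal for several geometric problems [14, 15]. Those proofs paste a piece of an optimal solution into the current one and pay a bounded price along the seam. For (1.1), such a seam may carry gradients of size $1/h$.

In this paper, we show that the framework of [1], with a bounded number of additional directions, finds nearly global minimizers at a mesh-independent rate. Under assumptions A.1–A.3 of Section 3, our results are as follows.

1. Suppose that the additional directions come from global minimization on coarse patches. Then the gap to the discrete global minimum is $O(1/k+(h/H)^\alpha)$ with $\alpha>0$ (Theorem 3.1). The dependence of $W$ on $x$ may be merely measurable. If $D_\xi W-\gamma\xi$ is bounded for some $\gamma>0$, then $\alpha=1/2$.
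2. In the latter class, the exponent $1/2$ cannot be improved (Theorem 4.1).
3. Under the continuity assumption A.4, one explicit direction suffices. The expected gap to the infimum of (1.1) is $O(1/k+h^{\alpha/(1+\alpha)})$ (Theorem 3.2). No regularity of a relaxed solution is assumed. This result covers the nonconvex test problem of [1], with $\alpha=1/2$.

The main tool is Lemma 3.3. It mixes two arbitrary finite element functions inside a patch, along randomly shifted level sets of their difference, and it takes the place of convexity in the theory of subspace corrections. It is a quantitative discrete relative of the classical Weierstrass variation and of the zig-zag construction of relaxation theory [16]. The shape of the layers, and the scaling in our lower bound, correspond to the lens-shaped inclusions studied by Knüpfer and Kohn [17].

The rest of the paper has four parts. Section 2 describes the methods and Section 3 analyzes them. Section 4 contains examples and the lower bound. Section 5 lists limitations and open questions.

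## 2. Two-level Subspace Methods

### 2.1. Problem statement and notations

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron. Let $\mathcal T_H$ and its refinement $\mathcal T_h$ be conforming, shape-regular, quasi-uniform simplicial meshes with maximal diameters $h\le H\le1$. The spaces of continuous piecewise linear functions vanishing on $\partial\Omega$ are $\mathcal V_H\subset\mathcal V_h$, and $I_h$ denotes nodal interpolation. We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and

$$\mathcal F_h^*=\min_{\mathcal V_h}\mathcal F,\qquad \mathcal F^*=\inf_{H^1_0(\Omega)}\mathcal F,\qquad \sigma(x,\xi)=D_\xi W(x,\xi).$$

Gradients are taken in the $H^1_0$ inner product. Thus $g_h(u)\in\mathcal V_h$ satisfies

$$\int_\Omega\nabla g_h(u)\cdot\nabla v=\langle\mathcal F'(u),v\rangle,\qquad\forall v\in\mathcal V_h,$$

and $g_H(u)\in\mathcal V_H$ is defined likewise. We set $r(u)=\|\nabla g_h(u)\|$ and let $L_{\mathcal F}$ be a Lipschitz constant of $\mathcal F'$ for this inner product.

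Following [1], each new iterate is sought in $\mathcal V_H+S_k$, where $S_k$ has small dimension and contains $u_k$ and $g_h(u_k)$. Exact minimization over this space is allowed. It is enough, however, to take the best of a few explicit candidates.

### 2.2. Patch corrections

Let $\theta_i$ be the hat functions of all vertices of $\mathcal T_H$, including those on $\partial\Omega$, so that $\sum_i\theta_i=1$. Put

$$\omega_i=\operatorname{supp}\theta_i,\qquad \mathcal V_i=\{v\in\mathcal V_h: v=0\text{ outside }\omega_i\}.$$

Color the vertices so that those of any coarse element have different colors. The number $J$ of colors can be bounded in terms of shape regularity. Patches of one color have disjoint interiors, so their energy changes add.

**Algorithm 2.1. Two-level subspace method with patch corrections**

Choose $u_0\in\mathcal V_h$ and a tolerance $\delta\in[0,1]$. For $k=0,1,\dots$ do:

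1. For each $i$, find $s_i\in\mathcal V_i$ with $\mathcal F(u_k+s_i)\le\min_{v\in\mathcal V_i}\mathcal F(u_k+v)+\delta^2|\omega_i|$.
2. For $1\le j\le J$, let $D_j$ be the sum of the $s_i$ of color $j$. Set $D_0=-g_H(u_k)/L_{\mathcal F}$.
3. Choose $u_{k+1}\in\mathcal V_H+\operatorname{span}\{u_k,g_h(u_k),D_1,\dots,D_J\}$ with
$$\mathcal F(u_{k+1})\le\min_{0\le j\le J}\mathcal F(u_k+D_j).$$

Global minimization is required only in Step 1, on spaces of dimension $O((H/h)^d)$.

### 2.3. A lamination direction

Let $\{s\}$ be the fractional part of $s$, and define

$$\Phi(s,\tau)=\min(\{s\},\tau)-\tau\{s\},\qquad s\in\mathbb R,\quad 0\le\tau\le1.$$

This function is 1-periodic in $s$ and 1-Lipschitz in each variable, and $0\le\Phi\le\tau$. For a function $z$, a cutoff $\theta$ with values in $[0,1]$, a fraction $t\in(0,1]$ and a phase $\zeta\in[0,1]$, put

$$\mathcal L(z,\theta,t,\zeta)=H\,I_h\big[\Phi(z/H+\zeta,\,t\theta)-\Phi(\zeta,\,t\theta)\big]. \tag{2.1}$$

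Roughly, adding (2.1) to $u$ replaces $\nabla u$ by $\nabla(u+z)$ on thin layers of volume fraction $t\theta$.

Let $Q=[-\frac12,\frac12]^d$ and $Y=\{y: y+HQ\subset\Omega\}$. Define

$$\theta_y(x)=\prod_{j=1}^d\Big(1-\frac{2|x_j-y_j|}{H}\Big)_+,\qquad \rho(x-y)=\Big(\frac2H\Big)^d\theta_y(x).$$

Then $\rho$ is an even probability density. Given $u\in\mathcal V_h$ and $y\in Y$, form the mean stress $\bar\sigma(y)=\int\rho(x-y)\sigma(x,\nabla u)\,dx$. Choose $\xi_y\in\mathbb R^d$ by a measurable rule such that

$$W(y,\xi_y)-\bar\sigma(y)\cdot\xi_y\le\min_{\xi\in\mathbb R^d}\big[W(y,\xi)-\bar\sigma(y)\cdot\xi\big]+H. \tag{2.2}$$

This problem has only $d$ unknowns.

**Algorithm 2.2. Two-level subspace method with one lamination direction**

Choose $u_0\in\mathcal V_h$, $t_*\in(0,1]$ and $c_0\in(0,1/(2L_{\mathcal F})]$. Set $a=4\cdot6^d$. For $k=0,1,\dots$ do:

1. Set $t_k=\max\{t_*,a/(k+a)\}$. Draw $y_0\in 3HQ$ and $\zeta\in[0,1]$ uniformly and independently.
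2. For $y\in\Lambda=Y\cap(y_0+3H\mathbb Z^d)$, compute $\xi_y$ from (2.2) with $u=u_k$. Set
$$v_k=\sum_{y\in\Lambda}\mathcal L(\xi_y\cdot x-u_k,\ \theta_y,\ t_k,\ \zeta).$$
3. Choose $u_{k+1}\in\mathcal V_H+\operatorname{span}\{u_k,g_h(u_k),v_k\}$ with
$$\mathcal F(u_{k+1})\le\min\{\mathcal F(u_k)-c_0\,r(u_k)^2,\ \mathcal F(u_k+v_k)\}.$$

The first bound in Step 3 is met by the step $-g_h(u_k)/L_{\mathcal F}$. Our analysis uses only the inequality in Step 3. Hence $g_h$ may be replaced by a uniformly preconditioned gradient, such as one multigrid cycle for the Laplacian, with a smaller $c_0$. For the same reason, $H\in[h,1]$ may be treated as a free parameter in this algorithm.

## 3. Convergence Analysis

### 3.1. Assumptions and properties of the functional

We use the following assumptions.

**A.1** (smoothness) $W$ and $G$ are measurable in $x$ and normalized by $W(x,0)=G(x,0)=0$. The derivatives $\sigma(x,\cdot)$ and $G'(x,\cdot)=\partial_uG(x,\cdot)$ are $L$-Lipschitz, and $|\sigma(x,0)|,|G'(x,0)|\le\beta$.

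**A.2** (monotonicity at large distances) There are $\gamma>0$ and $q\in[0,1)$ such that, for all $x,\xi,\eta$,

$$|\sigma(x,\xi+\eta)-\sigma(x,\xi)-\gamma\eta|\le q\gamma|\eta|+\beta.$$

**A.3** (lower order term) $G(x,\cdot)$ is convex.

**A.4** (continuity, used only for Algorithm 2.2) For all $x,y,\xi$,

$$|W(x,\xi)-W(y,\xi)|\le L(|x-y|+h)(1+|\xi|^2).$$

Given A.1, assumption A.2 holds whenever

$$(\sigma(x,\xi+\eta)-\sigma(x,\xi))\cdot\eta\ge\mu|\eta|^2-\beta'$$

for some $0<\mu\le L$ and $\beta'\ge0$. To see this, expand the square with $\gamma=L^2/\mu$ and $q^2=1-\mu^2/L^2$, and enlarge $\beta$. Thus A.2 does not restrict the wells of $W$ in any bounded region. It holds with $q=0$ when $\sigma(x,\xi)-\gamma\xi$ is bounded.

Below, $c$ and $C$ are positive constants. They depend only on $\Omega$, the mesh regularity, the constants in the assumptions, $c_0$, the exponent $p$ fixed below, and a bound for $\|\nabla u_0\|$. They never depend on $h$, $H$ or $k$.

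Define the Weierstrass excess function

$$B(x,\xi,\eta)=W(x,\xi+\eta)-W(x,\xi)-\sigma(x,\xi)\cdot\eta.$$

Integrating A.1 and A.2 along a segment gives

$$|B(x,\xi,\eta)|\le\tfrac L2|\eta|^2,\qquad B(x,\xi,\eta)\ge\tfrac{(1-q)\gamma}2|\eta|^2-\beta|\eta|\ge-C. \tag{3.1}$$

By A.1 and A.3, all $u,v\in H_0^1(\Omega)$ satisfy

$$0\le\mathcal F(u+v)-\mathcal F(u)-\langle\mathcal F'(u),v\rangle-\int_\Omega B(x,\nabla u,\nabla v)\le\tfrac L2\|v\|^2. \tag{3.2}$$

Taking $u=0$ shows that $\mathcal F$ is coercive. On the level set

$$\mathcal U=\{u\in H^1_0(\Omega):\mathcal F(u)\le\mathcal F(u_0)\},$$

the quantities $\|\nabla u\|$, $\|\mathcal F'(u)\|_{H^{-1}}$ and $\mathcal F(u)-\mathcal F^*$ are therefore at most $C$. Both algorithms are monotone, so their iterates stay in $\mathcal U$.

Let $\Pi$ be the $L^2$-orthogonal projection of vector fields onto $\nabla\mathcal V_h$. We need two known estimates.

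- On a bounded Lipschitz domain, the solution $\varphi\in H_0^1$ of $\Delta\varphi=\operatorname{div}f$ satisfies $\|\nabla\varphi\|_3\le C\|f\|_3$ [18].
- On our domains and meshes, the Ritz projection $R_h$ satisfies $\|\nabla R_h\varphi\|_3\le C\|\nabla\varphi\|_3$ [19, 20].

Since $\Pi f=\nabla R_h\varphi$, the norm of $\Pi$ on complex-valued $L^3$ fields is at most a constant $M\ge1$ independent of $h$. Its $L^2$ norm is at most 1. By the Riesz–Thorin theorem, its $L^p$ norm is at most $M^{3-6/p}$ for $2\le p\le3$. We fix

$$p\in(2,3]\quad\text{with}\quad qM^{3-6/p}<1,\qquad\text{and set}\qquad\alpha=\frac{p-2}{p-1}. \tag{3.3}$$

Such a $p$ always exists. If $qM<1$, and in particular if $q=0$, we take $p=3$ and $\alpha=1/2$. The definition of $\alpha$ gives

$$\Big(\frac h{tH}\Big)^{p-2}\le t\qquad\text{whenever }t\ge(h/H)^\alpha. \tag{3.4}$$

The next lemma uses the perturbation argument of Meyers [21].

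**Lemma 3.1.** *Suppose that A.1–A.3 hold and $u\in\mathcal V_h\cap\mathcal U$.*

*(i) The functional $z\mapsto\int_\Omega B(x,\nabla u,\nabla z)$ has a minimizer $z\in\mathcal V_h$, and $\|\nabla z\|_p\le C$.*

*(ii) There is a splitting $\nabla u=f_1+f_2$ with $\|f_1\|_p\le C$ and $\|f_2\|\le Cr(u)$.*

*Proof.* Suppose that $w\in\mathcal V_h$ and a field $b$ satisfy $|b-\gamma\nabla w|\le q\gamma|\nabla w|+2\beta$. Split $\gamma\nabla w-b$ into two parallel vectors of lengths at most $q\gamma|\nabla w|$ and $2\beta$. This gives

$$\gamma\nabla w-b=\gamma A\nabla w+b_0,$$

where $A(x)$ is a measurable matrix field of norm at most $q$, and $|b_0|\le2\beta$. Applying $\Pi$, we obtain

$$\gamma\nabla w=(I-\Pi A)^{-1}(\Pi b+\Pi b_0). \tag{3.5}$$

By (3.3), the Neumann series for the inverse converges in both $L^2$ and $L^p$, with norm at most $C$.

For (i), a minimizer exists by (3.1). Its Euler–Lagrange equation is $\Pi b=0$ with $b=\sigma(x,\nabla u+\nabla z)-\sigma(x,\nabla u)$. Now apply (3.5) with $w=z$.

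For (ii), take $w=u$ and $b=\sigma(x,\nabla u)$. Let $\psi\in H^1_0$ solve $-\Delta\psi=G'(x,u)$. By $H^2$ regularity on convex domains, $\|\nabla\psi\|_3\le C$. The definition of $g_h$ gives $\Pi b=\nabla g_h(u)-\Pi\nabla\psi$. The claim follows from (3.5) with $f_2=\gamma^{-1}(I-\Pi A)^{-1}\nabla g_h(u)$. □

We also record a recursion familiar from conditional gradient methods.

**Lemma 3.2.** *Let $a\ge2$, $t_*\in(0,1]$ and $t_k=\max\{t_*,a/(k+a)\}$. If $0\le e_0\le K$ and*

$$e_{k+1}\le(1-2t_k/a)e_k+Kt_k^2$$

*for all $k$, then $e_k\le aKt_k$ for all $k$.*

*Proof.* The claim holds for $k=0$ since $t_0=1$. If it holds for $k$, then $e_{k+1}\le aKt_k(1-t_k/a)\le aKt_{k+1}$. □

### 3.2. Some properties of the subspace corrections

The following lemma is the central estimate.

**Lemma 3.3.** *Suppose that A.1–A.3 hold. Let $u\in\mathcal V_h$, and let $z$ be continuous and piecewise linear on $\mathcal T_h$. Let $\theta:\bar\Omega\to[0,1]$ be $C/H$-Lipschitz, with $z\theta=0$ on $\partial\Omega$. Denote by $\omega$ the union of the elements on which $\theta\not\equiv0$. For $t\in(0,1]$ and $\zeta$ uniform in $[0,1]$, the function $v=\mathcal L(z,\theta,t,\zeta)$ belongs to $\mathcal V_h$, vanishes outside $\omega$, and satisfies*

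$$\mathbb E\,\mathcal F(u+v)-\mathcal F(u)\le t\int_\Omega\theta\,B(x,\nabla u,\nabla z)+Ct\int_\omega R^2\big(t+\min\{1,\varepsilon R\}\big), \tag{3.6}$$

*where $R=1+|\nabla z|$ and $\varepsilon=h/(tH)$.*

*Proof.* The function $v$ vanishes at each node where $z=0$ or $\theta=0$, which gives the first two claims. Periodicity of $\Phi$ gives $\mathbb Ev=0$, and also $|v|\le tH$. Hence (3.2) yields

$$\mathbb E\,\mathcal F(u+v)-\mathcal F(u)\le\int_\omega\mathbb E\,B(x,\nabla u,\nabla v)+Ct^2|\omega|. \tag{3.7}$$

Fix an element $T\subset\omega$ and a point $x$ in its interior. Abbreviate $B(\eta)=B(x,\nabla u(x),\eta)$. On $T$, put $s=z/H+\zeta$ and $\tau=t\theta$. Let $\chi$ be the indicator of the event $\{s(x)\}<\tau(x)$, so that

$$\mathbb E\chi=t\theta(x)\le t.$$

Call $T$ *cut* if $s$ or $s-\tau$ takes an integer value on $T$. The ranges of these two functions on $T$ are intervals of length at most $ChR/H$, shifted by $\zeta$. Therefore

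$$\mathbb P(T\text{ is cut})\le ChR/H=Ct\varepsilon R. \tag{3.8}$$

Suppose first that $T$ is not cut. Then $\{s\}$ is affine on $T$, and $\{s\}-\tau$ has a constant sign there. Thus, throughout $T$,

$$H\Phi(s,\tau)=\chi H\{s\}+(1-\chi)H\tau-H\tau\{s\}.$$

The first term has gradient $\chi\nabla z$. The other two terms are $CtR$-Lipschitz on $T$, and so is $H\Phi(\zeta,\tau)$. Nodal interpolation reproduces affine functions and increases Lipschitz constants by at most a factor $C$. Hence

$$\nabla v=\chi\nabla z+e,\qquad|e|\le CtR.$$

Since $DB$ is $L$-Lipschitz and $B$ and $DB$ vanish at $0$, we obtain

$$B(\nabla v)\le\chi B(\nabla z)+C\chi tR^2+Ct^2R^2. \tag{3.9}$$

Suppose next that $T$ is cut. The Lipschitz bound for $\Phi$ gives $|\nabla v|\le CR$. The inverse inequality gives $|\nabla v|\le CtH/h=C/\varepsilon$. By (3.1),

$$B(\nabla v)\le\chi B(\nabla z)+C\chi R^2+C\min\{R,1/\varepsilon\}^2. \tag{3.10}$$

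By (3.8), the probability that $T$ is cut and $\chi=1$ is at most $Ct\min\{1,\varepsilon R\}$. Moreover,

$$t\varepsilon R\,\min\{R,1/\varepsilon\}^2\le tR^2\min\{1,\varepsilon R\}.$$

Combining (3.9) and (3.10) and taking expectations, we get

$$\mathbb E\,B(\nabla v)\le t\theta(x)B(\nabla z)+CtR^2\big(t+\min\{1,\varepsilon R\}\big).$$

Substitution in (3.7) proves (3.6). □

We now bound the global energy gap by the progress available on the patches and on the coarse grid. Set

$$\Delta_i(u)=\mathcal F(u)-\min_{v\in\mathcal V_i}\mathcal F(u+v),\qquad\Delta(u)=\frac{\|\nabla g_H(u)\|^2}{2L_{\mathcal F}}+\sum_i\Delta_i(u).$$

**Lemma 3.4.** *Suppose that A.1–A.3 hold. For $u\in\mathcal V_h\cap\mathcal U$ and $(h/H)^\alpha\le t\le1$,*

$$\mathcal F(u)-\mathcal F_h^*\le\frac{2\Delta(u)}t+Ct. \tag{3.11}$$

*Proof.* Let $z$ be as in Lemma 3.1(i), and let $u_h^*$ minimize $\mathcal F$ on $\mathcal V_h$. Apply (3.2) with $v=u_h^*-u$. The minimality of $z$ gives

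$$\mathcal F(u)-\mathcal F_h^*\le Cr(u)-\int_\Omega B(x,\nabla u,\nabla z). \tag{3.12}$$

To bound the first term, we use the standard two-level stable decomposition [22, Chapter 3]. Each $v\in\mathcal V_h$ can be written as $v_H+\sum_iv_i$, with $v_H\in\mathcal V_H$, $v_i\in\mathcal V_i$ and

$$\|\nabla v_H\|^2+\sum_i\|\nabla v_i\|^2\le C\|\nabla v\|^2.$$

Let $r_i$ be the norm of $\mathcal F'(u)$ restricted to $\mathcal V_i$. A gradient step in $\mathcal V_i$ shows that $\Delta_i(u)\ge r_i^2/(2L_{\mathcal F})$. By the Cauchy–Schwarz inequality,

$$r(u)^2\le C\Big(\|\nabla g_H(u)\|^2+\sum_ir_i^2\Big)\le C\Delta(u).$$

So the first term in (3.12) is at most $\Delta(u)/t+Ct$.

To bound the second term, apply Lemma 3.3 to $z$ and each $\theta_i$. The resulting random function lies in $\mathcal V_i$, so its expected energy decrease is at most $\Delta_i(u)$. Sum over $i$, using $\sum_i\theta_i=1$, the bounded overlap of the patches, and $\min\{1,\varepsilon R\}\le(\varepsilon R)^{p-2}$. This gives

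$$-t\int_\Omega B(x,\nabla u,\nabla z)\le\Delta(u)+Ct\,(t+\varepsilon^{p-2})\int_\Omega R^p\le\Delta(u)+Ct^2.$$

The last inequality follows from Lemma 3.1(i) and (3.4). Together with (3.12), this proves (3.11). □

The next lemma shows that, under A.4, the vectors $\xi_y$ already detect the gap to the infimum of (1.1).

**Lemma 3.5.** *Suppose that A.1–A.4 hold and $H\le H_0$, where $H_0>0$ is small and depends only on $\Omega$. For $u\in\mathcal V_h\cap\mathcal U$, the quantity*

$$\mathcal D(u)=\int_Y\int_\Omega\rho(x-y)\,B\big(x,\nabla u(x),\xi_y-\nabla u(x)\big)\,dx\,dy$$

*satisfies*

$$\mathcal D(u)\le\mathcal F^*-\mathcal F(u)+C\big(r(u)+H+h/H\big). \tag{3.13}$$

*Proof.* Extend functions by zero outside $\Omega$, and write $\sigma_u=\sigma(x,\nabla u)$. Comparing with $\xi=0$ in (2.2) and using (3.1), we find

$$|\xi_y|\le C(1+|\bar\sigma(y)|)\le C\big(1+(\rho*|\nabla u|)(y)\big). \tag{3.14}$$

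In particular, $\int_Y|\xi_y|^2\,dy\le C$.

Take any $u^\circ\in\mathcal U$. Place the origin inside $\Omega$ and put

$$w(x)=\lambda u^\circ(x/\lambda),\qquad\lambda=1-C_1H.$$

Since $\Omega$ is convex, we can choose $C_1$ so that $\lambda\bar\Omega$ has distance at least $\sqrt d\,H$ from $\partial\Omega$. We set $H_0=1/(2C_1)$. Then $w$ is supported in $Y$, and $\|w-u^\circ\|\le CH$. A change of variables, A.4 and the bound $|W(x,\xi)|\le C(1+|\xi|^2)$ give

$$\mathcal F(w)\le\mathcal F(u^\circ)+CH. \tag{3.15}$$

Here we also used that $\int G(x,\cdot)$ is Lipschitz on bounded subsets of $L^2$. The function $\bar w=\rho*w$ belongs to $H^2\cap H_0^1$ and satisfies

$$\|\nabla\bar w\|\le C,\qquad\|\bar w-w\|\le CH,\qquad\|D^2\bar w\|\le C/H.$$

In $\mathcal D(u)$, replace $W(x,\xi_y)$ by $W(y,\xi_y)$. By A.4 and (3.14), this costs at most $CH$. Then apply (2.2) with the competitor $\xi=\nabla w(y)$. With $m(x)=\int_Y\rho(x-y)\,dy$, we obtain

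$$\mathcal D(u)\le\int_Y\big[W(y,\nabla w)-\bar\sigma\cdot\nabla w\big]dy+\int_\Omega m\,\big[\sigma_u\cdot\nabla u-W(x,\nabla u)\big]dx+CH.$$

The first integral equals $\int_\Omega W(x,\nabla w)-\int_\Omega\sigma_u\cdot\nabla\bar w$. The bracket in the second is $B(x,\nabla u,-\nabla u)\ge-C$. Also, $0\le m\le1$, and $m=1$ outside a set of measure at most $CH$. We may therefore replace $m$ by 1 at a further cost of $CH$.

Now add the quantity $\int_\Omega G(x,\bar w)-G(x,u)-G'(x,u)(\bar w-u)$, which is nonnegative by A.3. Since $\|\bar w-w\|\le CH$, we get

$$\mathcal D(u)\le\mathcal F(w)-\mathcal F(u)-\langle\mathcal F'(u),\bar w-u\rangle+CH.$$

Finally,

$$|\langle\mathcal F'(u),\bar w-u\rangle|\le r(u)\|\nabla(I_h\bar w-u)\|+C\|\nabla(\bar w-I_h\bar w)\|\le Cr(u)+Ch/H.$$

Using (3.15) and taking the infimum over $u^\circ$ gives (3.13). □

### 3.3. Convergence properties and complexity

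Our first theorem requires no continuity of $W$ in $x$.

**Theorem 3.1.** *Suppose that A.1–A.3 hold, and let $\alpha$ be given by (3.3). The iterates of Algorithm 2.1 satisfy*

$$\mathcal F(u_k)-\mathcal F_h^*\le C\left(\frac1{k+1}+\Big(\frac hH\Big)^\alpha+\delta\right). \tag{3.16}$$

*If $q=0$, then $\alpha=1/2$.*

*Proof.* Let $e_k=\mathcal F(u_k)-\mathcal F_h^*$. The best of the $J+1$ candidates is at least as good as their average, and energy changes add within each color. Hence

$$e_k-e_{k+1}\ge\frac1{J+1}\sum_{j=0}^J\big[\mathcal F(u_k)-\mathcal F(u_k+D_j)\big]\ge\frac{\Delta(u_k)-C\delta^2}{J+1}.$$

Put $t_*=\max\{(h/H)^\alpha,\delta\}$. Lemma 3.4 gives, for every $t\in[t_*,1]$,

$$e_{k+1}\le\Big(1-\frac t{2(J+1)}\Big)e_k+Ct^2.$$

Lemma 3.2 with $a=4(J+1)$ completes the proof. □

The proof uses only the average over $j$. For $\delta=0$, the bound (3.16) therefore also holds in expectation for the randomized Schwarz iteration $u_{k+1}=u_k+D_j$, with $j$ uniform in $\{0,\dots,J\}$.

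**Corollary 3.1.** *Suppose that A.1–A.3 hold. If $u\in\mathcal V_h$ minimizes $\mathcal F$ on $u+\mathcal V_i$ for every $i$, then*

$$\mathcal F(u)-\mathcal F_h^*\le C(h/H)^\alpha,$$

*with $C$ independent of $u$.*

*Proof.* The spaces $\mathcal V_i$ span $\mathcal V_h$, so $g_h(u)=0$ and $\Delta(u)=0$. The identity $\langle\mathcal F'(u),u\rangle=0$ and A.1–A.3 bound $\|\nabla u\|$ in terms of the data. Apply Lemma 3.4 with $u_0=u$ and $t=(h/H)^\alpha$. □

Thus optimality on patches with a fixed number of elements gives near-optimality on the whole mesh, however many patches it contains. The second theorem dispenses with the patch problems.

**Theorem 3.2.** *Suppose that A.1–A.4 hold, and let $t_*=\max\{H,(h/H)^\alpha\}$. The iterates of Algorithm 2.2 satisfy*

$$\mathbb E\,\mathcal F(u_k)-\mathcal F^*\le C\left(\frac1{k+1}+H+\Big(\frac hH\Big)^\alpha\right). \tag{3.17}$$

*For $H=h^{\alpha/(1+\alpha)}$, the right-hand side is $O(1/(k+1)+h^{\alpha/(1+\alpha)})$. If $q=0$, the last exponent is $1/3$.*

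*Proof.* If $H>H_0$, the claim follows from monotonicity. Otherwise, condition on $u=u_k$ and write $t=t_k$, $r=r(u)$ and $\varepsilon=h/(tH)$.

By Lemma 3.3, the summand of $v_k$ with center $y$ is supported in $y+3HQ$. These cubes have disjoint interiors for $y\in\Lambda$, so the energy changes add. Averaging over $y_0$ turns $\sum_{y\in\Lambda}$ into $(3H)^{-d}\int_Ydy$. With $R_y=1+|\xi_y-\nabla u|$, Lemma 3.3 gives

$$\mathbb E\,\mathcal F(u+v_k)-\mathcal F(u)\le6^{-d}t\,\mathcal D(u)+\frac{Ct}{H^d}\int_Y\int_{\Omega\cap(y+3HQ)}R_y^2\big(t+\min\{1,\varepsilon R_y\}\big)\,dx\,dy. \tag{3.18}$$

By (3.14) and Lemma 3.1(ii), we have $R_y\le R'+R''$, where

$$R'=C\big(1+|f_1(x)|+(\rho*|f_1|)(y)\big),\qquad R''=C\big(|f_2(x)|+(\rho*|f_2|)(y)\big).$$

Over the domain of integration in (3.18), Fubini's theorem and Young's convolution inequality give

$$H^{-d}\iint(R')^p\le C,\qquad H^{-d}\iint(R'')^2\le Cr^2.$$

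Since $R_y\le2\max\{R',R''\}$,

$$R_y^2\big(t+\min\{1,\varepsilon R_y\}\big)\le C(t+\varepsilon^{p-2})(R')^p+C(R'')^2.$$

By (3.4) and $r\le C$, the last term in (3.18) is therefore at most $Ct^2+Ctr$.

We have $H\le t$ and $h/H\le t$. Lemma 3.5 now yields

$$\mathbb E\,\mathcal F(u+v_k)-\mathcal F(u)\le-6^{-d}t\,(\mathcal F(u)-\mathcal F^*)+Ctr+Ct^2.$$

Average the two bounds in Step 3 of the algorithm, and use $Ctr\le c_0r^2+C't^2$. For $e_k=\mathbb E\,\mathcal F(u_k)-\mathcal F^*$, this gives

$$e_{k+1}\le\Big(1-\frac{t_k}{2\cdot6^d}\Big)e_k+Ct_k^2.$$

Lemma 3.2 with $a=4\cdot6^d$ proves (3.17). □

In the following corollary, an evaluation of $W$ or an integral over one element counts as one operation.

**Corollary 3.2.** *Suppose that A.1–A.4 hold with $q=0$, and take $H=t_*=h^{1/3}$. Each direction $v_k$ can be computed in $O(h^{-d})$ operations. For any $\epsilon\in[h^{1/3},1]$, Algorithm 2.2 reaches an expected gap $O(\epsilon)$ in $O(1/\epsilon)$ iterations. In particular, $\mathcal F_h^*-\mathcal F^*\le Ch^{1/3}$.*

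*Proof.* Only the cost remains to be checked. The mean stresses and the nodal values of $v_k$ take $O(h^{-d})$ operations. By A.1 and (3.14), condition (2.2) can be met by searching a grid of spacing $c\sqrt H$ in a ball of radius $C(1+|\bar\sigma(y)|)$. The supports of the $\theta_y$, $y\in\Lambda$, are disjoint, so

$$\sum_{y\in\Lambda}(1+|\bar\sigma(y)|)^2\le CH^{-d}.$$

The total number of grid points is thus at most $CH^{-d/2}H^{-d^2/2}\le CH^{-3d}=Ch^{-d}$. □

## 4. Examples and Sharpness

### 4.1. A nonconvex test problem

The nonconvex example of [1] is posed on the unit square, with integrand

$$W_0(\xi)=\frac1{1+|\xi|^2}+10^{-3}|\xi|^2.$$

Its boundary values are those of $b(x)=1000[(x_1-\frac12)^2+(x_2-\frac12)^2-\frac14]$. Discretize it by linear elements and write the unknown as $I_hb+u$. Up to an additive constant, this gives (1.1) with $G=0$ and

$$W(x,\xi)=W_0(\nabla I_hb+\xi)-W_0(\nabla I_hb).$$

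Assumptions A.1–A.4 hold uniformly in $h$, with $\gamma=2\cdot10^{-3}$ and $q=0$. Replacing $b$ by $I_hb$ changes the continuous infimum by $O(h)$. Hence Algorithm 2.2, with $H=t_*=h^{1/3}$, has expected energy within $O(1/k+h^{1/3})$ of the infimum of this problem.

### 4.2. Sharpness of the exponent

Let $\Omega=(0,1)^d$ carry the nested Kuhn triangulations of cubic grids. For $d=2$, these are square grids cut by parallel diagonals. In this subsection, $h$ and $H$ denote the sides of the cubes. They are powers of $1/2$ with $2h\le H\le1/16$. Every mesh edge is parallel to a nonzero vector in $\{0,1\}^d$.

**Theorem 4.1.** *For all such $h$ and $H$, there is a functional with $G=0$ that satisfies A.1–A.3 with $q=0$ and absolute constants, and has the following properties. The function $0$ is the unique global minimizer on $\mathcal V_H$ and on every $\mathcal V_i$, but*

$$\mathcal F(0)-\mathcal F_h^*\ge c\sqrt{h/H}.$$

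*In particular, Algorithm 2.1 with $\delta=0$ and $u_0=0$ never moves.*

*Proof.* Let $\Omega'=(\frac14,\frac34)^d$, $\Omega''=(\frac38,\frac58)^d$ and $\nu=(1,\dots,1)$. Let $\pi(x_1)$ be the piecewise linear function that takes the values 0 and 1 alternately at the multiples of $h$. Take a fixed Lipschitz function $\varphi$ that equals 1 on $\Omega'$ and 0 on $\partial\Omega$. Put

$$w=I_h\big[\varphi\,(\nu\cdot x+h\pi/4)\big],\qquad b=\nabla w.$$

Then $|b|\le C$, and $b=\nu\pm e_1/4$ on alternate layers in $\Omega'$.

Choose a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $\{|\xi|<1/8\}$, with $\psi(0)=1$. Let $\kappa=c_1\sqrt{h/H}$, where $c_1$ is a small absolute constant. Define

$$W_1(x,\xi)=\frac{|\xi|^2|\xi-b(x)|^2}{1+|\xi|^2}-\kappa\,1_{\Omega''}(x)\,\psi(\xi-b(x)),$$

$$W(x,\xi)=W_1(x,\xi)+\frac{\kappa|\Omega''|}2\,\frac{|\xi|^2}{1+|\xi|^2}.$$

The first and second $\xi$-derivatives of $W-|\xi|^2$ are uniformly bounded, and $W(x,0)=0$, $\sigma(x,0)=0$. So the assumptions hold with $\gamma=2$ and $q=0$. Moreover,

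$$\mathcal F(0)=0,\qquad \mathcal F'(0)=0,\qquad\mathcal F(w)\le-\kappa|\Omega''|/2.$$

It remains to prove that $\int W_1(x,\nabla v)\ge0$ for $v\in\mathcal V_i$ and for $v\in\mathcal V_H$. The last term of $W$ then gives uniqueness.

Call a fine element in $\Omega'$ *active* if $|\nabla v-b|<1/8$ there. On active elements, $W_1\ge-\kappa$. On inactive elements in $\Omega'$, $W_1\ge c|\nabla v|^2$. On an active element, every nonzero $e\in\{0,1\}^d$ satisfies

$$\nabla v\cdot e\ge|e|^2-\tfrac14-\tfrac18|e|\ge\tfrac12|e|. \tag{4.1}$$

In particular, $\partial_1v\ge1/2$ there. Tangential derivatives agree across facets, and every facet contains an edge. Hence $|\nabla v|\ge1/2$ on every element that shares a facet with an active one.

Let $v\in\mathcal V_i$. If the interior of $\omega_i$ misses $\Omega''$, then $W_1(x,\nabla v)\ge0$ almost everywhere. Otherwise, $\omega_i$ lies in a grid cube of side $2H$ contained in $\overline{\Omega'}$, and $v$ vanishes on the boundary of that cube. Divide the cube into rows $P$ of fine cubes parallel to $e_1$, so that $|P|=2Hh^{d-1}$.

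Let $P_a$ be the active part of a row, and put $E_P=\int_{P\setminus P_a}|\nabla v|^2$. Since $\int_P\partial_1v=0$,

$$\tfrac12|P_a|\le\int_{P\setminus P_a}|\nabla v|\le|P|^{1/2}E_P^{1/2}.$$

If $P_a$ is nonempty, the row also contains an inactive element. It then contains an inactive element that shares a facet with an active one. Thus $E_P\ge ch^d$, and

$$|P_a|\le C\sqrt{H/h}\;E_P.$$

It follows that $\int_PW_1\ge cE_P-\kappa|P_a|\ge0$ when $c_1$ is small.

Finally, let $v\in\mathcal V_H$. Only a coarse element $T\subset\overline{\Omega''}$ that contains an active element can contribute a negative amount. On such a $T$, the gradient $\nabla v$ is constant and has length at least $1/2$. The two values of $b$ are at distance $1/2$, so the layers carrying one of them are inactive. These layers fill at least a fixed fraction of $T$. Hence $\int_TW_1\ge(c-\kappa)|T|\ge0$ when $c_1$ is small. □

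### 4.3. Vector-valued problems

Corollary 3.1 fails for systems. For maps from the unit square to $\mathbb R^2$, take

$$W(x,\xi)=|\xi|^2+Kx_1\det\xi+K'(|\xi|-1)_+^2.$$

For fixed $K$ and large $K'$, the analogues of A.1 and A.2 hold. If $v$ vanishes outside a patch and on $\partial\Omega$, then $\int\det\nabla v=0$. Since $|\det\xi|\le|\xi|^2/2$, we get $\mathcal F(v)\ge(1-KH)\|\nabla v\|^2$. Thus $0$ is optimal on every patch when $H\le1/K$.

Now take a nonzero $\varphi\in C_c^\infty(\Omega)$ and $v=(\partial_2\varphi,\varphi)$, scaled so that $|\nabla v|\le1/2$. Integration by parts gives

$$\int_\Omega x_1\det\nabla v=-\|\partial_2\varphi\|^2<0.$$

For $K$ large, $\mathcal F(I_hv)\to\mathcal F(v)<0$ as $h\to0$. The gap at $0$ therefore does not vanish as $H/h\to\infty$.

## 5. Conclusion and Future Work

For scalar functionals satisfying A.1–A.3, a two-level subspace method with global patch solves reaches the global minimum, up to an error governed by $h/H$, at a mesh-independent rate. For $q=0$, the worst-case order of this error is exactly $\sqrt{h/H}$. Under A.4, adding one explicit direction to the subspace of [1] gives an expected error that vanishes as $k\to\infty$ and $h\to0$.

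The results have several limitations. The patch problems of Algorithm 2.1 are nonconvex, and their cost may grow exponentially with $(H/h)^d$. We have not shown that the rate $1/k$, the exponent $1/3$, or the exponent $\alpha$ for large $q$ is optimal. The constants have not been optimized, and no numerical experiments are reported. Sweeps in a fixed cyclic order, integrands of superquadratic growth and box constraints are natural subjects for further study.
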